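# Weak and Strong Convergence of the CQ Method for Nonexpansive Semigroups with Vanishing Times

Claude

*Autonomous unpublished manuscript*

He and Chen asserted that the CQ method for a nonexpansive semigroup in a Hilbert space, sampled at times $t_n\to0$, converges strongly to the nearest common fixed point. The assertion is false, and its published correction excludes $t_n\to0$. We keep this hypothesis, assume that a common fixed point exists, and allow any relaxation parameters $\alpha_n\in[0,1]$. We prove that the iterates always converge weakly, and that they converge strongly if $\sum(1-\alpha_n)t_n=\infty$. Without the last condition, strong convergence can fail. When $\sup\alpha_n<1$, the method finds the nearest common fixed point for all nonexpansive flows of locally Lipschitz vector fields if and only if $\sum t_n=\infty$.

## 1. Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_D$ is the metric projection onto a closed convex set $D$. A *nonexpansive semigroup* on $C$ is a family $\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $t\mapsto T(t)x$ is continuous. We always assume that the closed convex set $F=\bigcap_t\operatorname{Fix}T(t)$ is nonempty.

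Nakajo and Takahashi [1] approximated $P_Fx_0$ by a projection scheme of Haugazeau type [2, 3] that uses integral means of orbits. Following Suzuki's work on implicit iterations [4], He and Chen [5] replaced the mean by a single value:

$$
\begin{aligned}
&x_0\in C,\qquad y_n=\alpha_nx_n+(1-\alpha_n)T(t_n)x_n,\\
&C_n=\{u\in C:\|y_n-u\|\le\|x_n-u\|\},\\
&Q_n=\{u\in C:\langle x_n-u,x_0-x_n\rangle\ge0\},\\
&x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{aligned}\tag{1.1}
$$

Their Theorem 2.3 states that $x_n\to P_Fx_0$ whenever $0\le\alpha_n\le a<1$ and $0\le t_n\to0$. This already fails for $t_n\equiv0$. Saejung [6] located the gap in formula (2.16) of [5] and obtained the conclusion under the conditions

$$\liminf t_n=0,\qquad \limsup t_n>0,\qquad t_{n+1}-t_n\to0. \tag{1.2}$$

These conditions leave out every sequence considered in [5]. The argument of [5] can be repaired when $\sum t_n^2=\infty$, because the residuals $\|T(t_n)x_n-x_n\|$ are square summable. We record this simple observation in Proposition 2.6. It gives no information for times such as $t_n=1/(n+1)$.

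Our results cover square summable times as well. Let $J_\lambda$ be the resolvent of the generator of the semigroup, and put $J_\infty=P_F$.

* If $t_n\to0$ and $\alpha_n\in[0,1]$, then $\{x_n\}$ converges weakly. It converges strongly if $\sum(1-\alpha_n)t_n=\infty$. If, in addition, $\alpha_n(1-\alpha_n)t_n>0$ infinitely often, the limit is $J_\lambda x_0$ for some $\lambda\in(0,\infty]$ (Theorem 2.5).
* Under the parameter hypotheses of [5], $x_n\to P_Fx_0$ for all nonexpansive flows of locally Lipschitz vector fields if and only if $\sum t_n=\infty$ (Theorem 2.7).
* If $\alpha_n$ stays away from $0$ and $1$, a sparse set of incommensurable times, inserted after long runs of small times, forces $x_n\to P_Fx_0$ for every semigroup (Theorem 2.8).

Examples 2.9 and 2.10 show that the strong limit can lie outside $F$ although $\sum t_n=\infty$, and that for summable times there may be no strong limit at all.

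The proofs express $Q_n$ as a weighted sum of the earlier cuts and study the weights. We use two classical facts.

**Lemma 1.1** (Kōmura [7]; see [8, Chapters III and IV]). *There is a unique maximal monotone operator $A$ with $\overline{D(A)}=C$ such that, for $x\in D(A)$, the orbit $\xi(t)=T(t)x$ is Lipschitz and $-\xi'(t)\in A\xi(t)$ almost everywhere. Moreover $A^{-1}0=F$, and*

$$\tfrac12\|x-u\|^2-\tfrac12\|T(t)x-u\|^2\ge\int_0^t\langle f,T(s)x-u\rangle\,ds\qquad(x\in C,\ f\in Au). \tag{1.3}$$

We write $J_\lambda=(I+\lambda A)^{-1}$ for $0<\lambda<\infty$.

**Lemma 1.2** ([8, Chapter II], [9, Chapters 21 and 23]).

(a) *A monotone operator with nonempty domain contained in a closed convex set $W$ has a maximal monotone extension with domain contained in $W$.*

(b) *If $B$ is maximal monotone, then $u_\lambda=(I+\lambda B)^{-1}x$ is continuous in $\lambda>0$ and tends to $P_{\overline{D(B)}}x$ as $\lambda\to0$. As $\lambda\to\infty$, it tends to $P_{B^{-1}0}x$ if $B$ has a zero, and $\|u_\lambda\|\to\infty$ otherwise.*

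## 2. Main results

Let $\alpha_n\in[0,1]$ and $t_n\ge0$. In the lemmas and convergence proofs we translate so that $x_0=0$. Put

$$z=P_F0,\quad d=\|z\|,\quad \beta_n=1-\alpha_n,\quad v_n=T(t_n)x_n-x_n,$$

$$s_n=x_{n+1}-x_n,\qquad \Delta_n=\|x_{n+1}\|^2-\|x_n\|^2,$$

and define the affine functions

$$\ell_n(u)=\langle x_n,u-x_n\rangle,\qquad h_n(u)=\langle v_n,u-x_n\rangle-\tfrac12\beta_n\|v_n\|^2 .$$

Then $Q_n=C\cap\{\ell_n\ge0\}$ and $C_n=C\cap\{\beta_nh_n\ge0\}$. Expanding the squares gives

$$\|u-x_n\|^2=\|u\|^2-\|x_n\|^2-2\ell_n(u), \tag{2.1}$$

$$2h_n(u)=\|x_n-u\|^2-\|T(t_n)x_n-u\|^2+\alpha_n\|v_n\|^2. \tag{2.2}$$

The first lemma is standard [1, 3].

**Lemma 2.1.** *The sequence (1.1) is well defined, $F\subset C_n\cap Q_n$, and*

$$\tfrac14\beta_n^2\|v_n\|^2\le\|s_n\|^2\le\Delta_n .$$

*The norms $\|x_n\|$ are nondecreasing, with limit $\rho\le d$. If $\rho=d$, then $x_n\to z$.*

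*Proof.* By (2.2), $F\subset C_n$. The projection inequality gives $C_n\cap Q_n\subset Q_{n+1}$, so $F\subset Q_n$ by induction. The first inequality follows from $\beta_nh_n(x_{n+1})\ge0$. The remaining assertions follow from (2.1) with $u=x_{n+1}$ and $u=z$. □

Let $w_n\in C$ be the mean of the orbit $\xi_n(s)=T(s)x_n$ over $[0,t_n]$, with $w_n=x_n$ if $t_n=0$. Nonexpansiveness gives

$$\|w_n\|\le\rho+\max_{0\le s\le t_n}\|T(s)0\|. \tag{2.3}$$

The next lemma uses the doubling of the time variable from Bénilan's theory of integral solutions [10].

**Lemma 2.2.**

(a) *If $f\in Au$, then $h_n(u)\ge t_n\langle f,w_n-u\rangle$.*

(b) *For all $j,k$, we have $\Gamma_{jk}:=t_jh_k(w_j)+t_kh_j(w_k)\ge0$.*

(c) *If a finite sum $\psi=\sum c_kh_k$ with $c_k\ge0$ is nonpositive on $C$, then $\psi(x_j)=0$ whenever $c_jt_j>0$.*

*Proof.* Part (a) follows from (1.3) and (2.2).

If the orbits $\xi_j,\xi_k$ are Lipschitz, (2.2) gives

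$$\Gamma_{jk}\ge-\int_0^{t_j}\!\!\int_0^{t_k}\langle\xi_k'(s)-\xi_j'(r),\xi_k(s)-\xi_j(r)\rangle\,ds\,dr. \tag{2.4}$$

For starting points in $D(A)$, the right side is nonnegative by monotonicity. The expression $\Gamma_{jk}$ makes sense for arbitrary starting points in $C$ and depends continuously on them. This proves (b).

For (c), note that $\sum_jc_jt_j\psi(w_j)=\frac12\sum_{j,k}c_jc_k\Gamma_{jk}\ge0$. Hence $\psi(w_j)=0$ when $c_jt_j>0$. The continuous nonpositive function $\psi\circ\xi_j$ then has mean zero on $[0,t_j]$, so it vanishes there. □

**Lemma 2.3.** *There are numbers $\theta_n\ge0$ and $\gamma_n\ge\beta_n/2$ such that*

$$g_n:=\ell_{n+1}-\theta_n\ell_n-\gamma_nh_n\ge0\ \text{ on }C,\qquad \theta_n\ell_n(x_{n+1})=\gamma_nh_n(x_{n+1})=0. \tag{2.5}$$

*One can take $\theta_n=0$ if $x_n=0$, and $\theta_n=1$ if $x_n\ne0$ and $\beta_nv_n=0$.*

*Proof.* If $x_n=0$, then $x_{n+1}=\beta_nv_n/2$ and $\ell_{n+1}=\beta_nh_n/2$. If $\beta_nv_n=0$, then $x_{n+1}=x_n$ and $\beta_nh_n=0$. In both cases take $\gamma_n=\beta_n/2$ and the stated $\theta_n$.

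Suppose now that $x_n\ne0$, that $\beta_nv_n\neq0$, and that the lemma holds for all smaller indices. Let $j<n$ be the last index with $\beta_jv_j\ne0$. Then $x_n=x_{j+1}$ and $\|x_j\|<\|x_n\|$, so $\ell_n(x_j)<0$. Iterating (2.5) from $\ell_0=0$ gives

$$\ell_n\ge\sum_{k\le j}c_kh_k\quad\text{on }C,\qquad c_k\ge0,\quad c_j>0.$$

We claim that $\ell_n$ and $h_n$ are both positive at some point of $C$. If not, separation in $\mathbb R^2$ gives $\sigma,\tau\ge0$, not both zero, such that $\chi=\sigma\ell_n+\tau h_n\le0$ on $C$. Then

$$\psi:=\sigma\sum_{k\le j}c_kh_k+\tau h_n\le\chi\le0\quad\text{on }C.$$

If $\tau>0$, then $\psi(x_n)\le\tau h_n(x_n)<0$. If $\tau=0$, then $\psi(x_j)\le\sigma\ell_n(x_j)<0$. Since $t_j,t_n>0$, both alternatives contradict Lemma 2.2(c).

Thus Slater's condition holds for the problem defining $x_{n+1}$. There are multipliers $\theta_n,\gamma_n\ge0$, satisfying the equalities in (2.5), such that $x_{n+1}$ minimizes $\frac12\|\cdot\|^2-\theta_n\ell_n-\gamma_nh_n$ over $C$. The optimality condition is exactly $g_n\ge0$ on $C$. Evaluating it at $x_n$ gives

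$$\tfrac12\gamma_n\beta_n\|v_n\|^2\ge-\ell_{n+1}(x_n)=\|s_n\|^2+\ell_n(x_{n+1})\ge\tfrac14\beta_n^2\|v_n\|^2 .$$

Hence $\gamma_n\ge\beta_n/2$. □

**Lemma 2.4.** *Suppose that $\rho<d$. Put $b_\lambda=J_\lambda0$, $b_0=0$, and $\mu=\sup\{\lambda\ge0:\|b_\lambda\|\le\rho\}$. Then $\mu<\infty$, $\|b_\mu\|=\rho$, and the following hold.*

(a) *For each $\lambda>\mu$ there are $\varepsilon,\eta>0$ such that $h_n(b_\lambda)\ge\eta t_n$ and $\|v_n\|\ge\eta t_n$ whenever $t_n\le\varepsilon$.*

(b) *If a subsequence satisfies $\liminf_i\ell_{n_i}(b_\lambda)\ge0$ for every $\lambda>\mu$, then $x_{n_i}\to b_\mu$.*

*Proof.* The assertions about $\mu$ follow from Lemma 1.2(b). Since $-b_\lambda/\lambda\in Ab_\lambda$, Lemma 2.2(a) gives

$$\|v_n\|\,\|b_\lambda-x_n\|\ge h_n(b_\lambda)\ge\frac{t_n}{\lambda}\|b_\lambda\|\bigl(\|b_\lambda\|-\|w_n\|\bigr).$$

Now (a) follows from (2.3) and $\|b_\lambda\|>\rho$. In (b), formula (2.1) gives $\limsup_i\|x_{n_i}-b_\lambda\|^2\le\|b_\lambda\|^2-\rho^2$. Let $\lambda\downarrow\mu$. □

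**Theorem 2.5.** *Let $\{T(t)\}$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$. Let $\{x_n\}$ be given by (1.1), where $\alpha_n\in[0,1]$ and $0\le t_n\to0$.*

(i) *The sequence $\{x_n\}$ converges weakly.*

(ii) *If $\sum(1-\alpha_n)t_n=\infty$, it converges strongly.*

(iii) *If $\sum(1-\alpha_n)t_n=\infty$ and $\alpha_n(1-\alpha_n)t_n>0$ for infinitely many $n$, its limit is $J_\lambda x_0$ for some $\lambda\in(0,\infty]$.*

*Proof.* If $\rho=d$, apply Lemma 2.1. If $0=\rho<d$, the sequence is constant and $\beta_nv_n=0$ for all $n$. By Lemma 2.4(a), $\beta_nt_n=0$ for large $n$, and there is nothing more to prove.

Assume that $0<\rho<d$, so that $\mu>0$. If only finitely many $\theta_n$ vanish, let $N$ be the last index with $\theta_N=0$; it exists because $\theta_0=0$. Define

$$m_N=0,\qquad m_{N+1}=1,\qquad m_{n+1}=m_n/\theta_n\quad(n>N),\qquad c_n=m_{n+1}\gamma_n\quad(n\ge N).$$

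Multiplying (2.5) by $m_{n+1}$ and summing, we get

$$m_n\ell_n=\sum_{k=N}^{n-1}(c_kh_k+m_{k+1}g_k)\qquad(n>N). \tag{2.6}$$

**Case 1: infinitely many $\theta_n$ vanish, or $\sum c_kt_k=\infty$.** Fix $\lambda>\mu$. For large $n$ we have $h_n(b_\lambda)\ge\eta t_n$, and hence $\ell_{n+1}(b_\lambda)\ge\theta_n\ell_n(b_\lambda)$. If $\theta_n=0$ at such an index, then $\ell_k(b_\lambda)\ge0$ for all $k>n$. If $\sum c_kt_k=\infty$, then $m_n\ell_n(b_\lambda)\to\infty$ by (2.6). In either event Lemma 2.4(b) gives $x_n\to J_\mu0$.

Outside Case 1, we have $\sum c_kt_k<\infty$. For $u\in D(A)$, Lemma 2.2(a) gives a constant $K_u$ with

$$m_{n+1}\ell_{n+1}(u)\ge m_n\ell_n(u)-K_uc_nt_n .$$

So $m_n\ell_n(u)$ has a limit in $(-\infty,\infty]$. Choose $u\in D(A)$ with $\|u\|<\rho/2$. Then $\limsup\ell_n(u)\le-\rho^2/2$, and therefore $\{m_n\}$ is bounded. The functions $m_n\ell_n$ are thus pointwise bounded and uniformly Lipschitz. By density they converge at every point of $C$. Taking $u=0$ shows that $m_n$ has a limit $m\ge0$.

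**Case 2: $m>0$.** Here $\langle x_n,u\rangle$ converges for every $u\in C$. If $x,x'$ are weak cluster points, we may take $u=x$ and $u=x'$ to get $\|x-x'\|^2=0$. Hence $\{x_n\}$ converges weakly. Moreover,

$$\sum_{n\ge N}\beta_nt_n\le2\sum_{n\ge N}c_nt_n/m_{n+1}<\infty,$$

so this case does not occur in (ii) or (iii).

**Case 3: $m=0$.** At $u=z$, all terms on the right of (2.6) are nonnegative, and their sum tends to zero. So $c_kh_k(z)=0$ for $k\ge N$, and (2.2) gives $\alpha_k\beta_kv_k=0$. By Lemma 2.4(a), $\alpha_k\beta_kt_k=0$ for large $k$. This case therefore does not occur in (iii). It remains to show that $\{x_n\}$ converges strongly.

The set $S=\{k\ge N:c_kt_k>0\}$ is infinite. Otherwise we would have $\beta_kv_k=0$ and $\theta_k=1$ for large $k$, and so $m>0$. Evaluate (2.6) at $w_j$, multiply by $c_jt_j$, and sum over $j$:

$$\frac12\sum_{j,k=N}^{n-1}c_jc_k\Gamma_{jk}+\sum_{j,k=N}^{n-1}c_jt_jm_{k+1}g_k(w_j)=m_n\sum_{j=N}^{n-1}c_jt_j\ell_n(w_j)\longrightarrow0.$$

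Every term on the left is nonnegative. Consequently

$$\Gamma_{jk}=0\quad(j,k\in S),\qquad g_k(w_j)=0\quad(j\in S,\ k\ge N). \tag{2.7}$$

For $k\in S$, the equality $\Gamma_{kk}=0$ gives $h_k(u)=\langle v_k,u-w_k\rangle$. Then $\Gamma_{jk}=0$ reads

$$\langle v_j/t_j-v_k/t_k,\ w_j-w_k\rangle=0\qquad(j,k\in S).$$

Let $W$ be the closed convex hull of $\{w_k:k\in S\}$. By Lemma 1.2(a), there is a maximal monotone $B$ with $D(B)\subset W$ and $v_k/t_k\in Bw_k$ for $k\in S$. The functions $g_k$, $k\ge N$, vanish on $W$, and $c_kh_k=0$ for $k\notin S$. Since $m_n\ell_n\to0$, formula (2.6) yields, for $n>N$ and $f\in Bu$,

$$m_n\ell_n(u)=\sum_{k\in S,\,k\ge n}c_k\langle v_k,w_k-u\rangle\ge\sum_{k\in S,\,k\ge n}c_kt_k\langle f,w_k-u\rangle. \tag{2.8}$$

Fix $\delta>0$. We find $u$ with $\|u\|\le\rho+\delta$ and $\ell_n(u)\ge0$ for large $n$. Put $u_\lambda=(I+\lambda B)^{-1}0$. By (2.3) and Lemma 1.2(b), $\lim_{\lambda\to0}\|u_\lambda\|\le\rho$.

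If $\|u_\lambda\|\le\rho$ for all $\lambda$, then $B$ has a zero $u$ with $\|u\|\le\rho$, and we use (2.8) with $f=0$. Otherwise, continuity gives $u=u_\lambda$ with $\rho<\|u\|\le\rho+\delta$. With $f=-u/\lambda$ we have

$$\langle f,w_k-u\rangle\ge\|u\|(\|u\|-\|w_k\|)/\lambda\ge0$$

for large $k$, and (2.8) applies again.

By (2.1), $\limsup\|x_n-u\|^2\le(\rho+\delta)^2-\rho^2$. Since $\delta$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. □

We turn to conditions under which the limit is $P_Fx_0$.

**Proposition 2.6.** *Let $\alpha_n\in[0,1]$ and $t_n\ge0$. If $\sum_{t_n\le\varepsilon}(1-\alpha_n)^2t_n^2=\infty$ for every $\varepsilon>0$, then $x_n\to P_Fx_0$.*

*Proof.* Lemma 2.1 gives $\sum\beta_n^2\|v_n\|^2<\infty$. By Lemma 2.4(a), $\rho<d$ is impossible. □

This contains Saejung's theorem, because (1.2) puts infinitely many $t_n$ in $[\varepsilon/2,\varepsilon]$ for every small $\varepsilon$.

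Call a nonexpansive semigroup a *Lipschitz flow* if all its orbits solve $\xi'=V(\xi)$ for a locally Lipschitz mapping $V:C\to H$.

**Theorem 2.7.** *Let $0\le\alpha_n\le a<1$ and $0\le t_n\to0$. Then $x_n\to P_Fx_0$ for every Lipschitz flow with $F\neq\emptyset$ and every $x_0\in C$ if and only if $\sum t_n=\infty$.*

*Proof.* For $T(t)u=e^{-t}u$ on $\mathbb R$ and $x_0=1$, we have

$$x_{n+1}=\bigl(1-\tfrac12\beta_n(1-e^{-t_n})\bigr)x_n.$$

If $\sum t_n<\infty$, the limit is positive, whereas $F=\{0\}$. This proves necessity.

Let $\sum t_n=\infty$. Steps with $t_n=0$ do not move the iterate, so we delete them. Suppose that $\rho<d$. By the proof of Theorem 2.5, we are in Case 1 or Case 3, and $x_n\to x$ with $\|x\|=\rho>0$. Since $x\notin F$, we have $V(x)\ne0$. For large $n$,

$$v_n=t_n(V(x_n)+e_n),\quad \|e_n\|=O(t_n),\qquad D_n:=V(x_{n+1})-V(x_n)=O(\|s_n\|).$$

Nonexpansiveness makes $-V$ monotone, so $\langle s_n,D_n\rangle\le0$. Put $\nu_n=\theta_nx_n+\gamma_nv_n-x_{n+1}$. Then $g_n(u)=\langle\nu_n,x_{n+1}-u\rangle$. By (2.5),

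$$x_{n+1}=P_C(\theta_nx_n+\gamma_nv_n),\qquad \langle\nu_n,V(x_{n+1})\rangle\le0. \tag{2.9}$$

*Step 1.* We find a vector $p\ne x$ such that, for large $n$, we have $p\perp s_n$ and the points $\tilde x_n=x_n-p$ satisfy

$$\tilde x_{n+1}=\theta_n\tilde x_n+\gamma_nt_n(V(x_n)+e_n'),\qquad \|e_n'\|=O(t_n+\|s_n\|). \tag{2.10}$$

In Case 1, take $p=0$. Here $-x/\mu\in Ax$, and differentiating (1.3) gives $\langle x/\mu-V(u),u-x\rangle\ge0$ for $u\in C$. Approaching $x$ along segments, we obtain $\langle q,u-x\rangle\ge0$ on $C$, where $q=x/\mu-V(x)$. The choices $u=0$ and $u=T(t)x$, $t\downarrow0$, give $\langle q,x\rangle\le0\le\langle q,V(x)\rangle$. Hence $q=0$, that is, $V(x)=x/\mu$.

Next, $\theta_n\le1$ for large $n$. Indeed, suppose that $\theta_n>1$ and put $\sigma_n=\theta_n-1+\gamma_nt_n$. Then $s_n\perp x_n$ by (2.5). By (2.9), $\|s_n\|=O(\sigma_n)$ and

$$\langle(\theta_n-1)x_n+\gamma_nv_n,V(x_{n+1})\rangle\le\langle s_n,V(x_{n+1})-x_n/\mu\rangle=o(\sigma_n).$$

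For large $n$ the left side is at least a fixed positive multiple of $\sigma_n$, a contradiction. Thus $\theta_nx_n\in C$, and (2.9) gives

$$\|\nu_n\|^2\le\gamma_n\langle\nu_n,v_n\rangle\le\gamma_nt_n\|\nu_n\|(\|D_n\|+\|e_n\|).$$

This proves (2.10) in Case 1.

In Case 3, $S=\{k:k\ge N\}$. Let $E$ be the closed affine hull of the arcs $\xi_j([0,t_j])$, $j\ge N$, and let $p=P_E0$. For $n\ge N$, the function $g_n$ is nonnegative on these arcs and has mean zero on each by (2.7). So it vanishes on $E$, and $\nu_n\perp E-E$. Projecting the definition of $\nu_n$ onto $E-E$ gives (2.10) with $e_n'=e_n$. Also $p\perp s_n$. The numbers $\|\tilde x_n\|^2=\|x_n\|^2-\|p\|^2$ eventually increase strictly, so $p\ne x$. Finally, (2.4), (2.7) and continuity of $V$ give

$$\langle s_n,D_n\rangle=0\quad(n\ge N)\qquad\text{in Case 3}. \tag{2.11}$$

*Step 2.* Let $\Pi_n$ be the orthogonal projection onto $\tilde x_n^\perp$, and write

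$$r_n=\Pi_nV(x_n)=V(x_n)-\kappa_n\tilde x_n .$$

Both $r_n$ and $\kappa_n$ converge. Put $\kappa=\lim\kappa_n$; in Case 1, $\kappa=1/\mu>0$. By (2.10),

$$\Pi_ns_n=\gamma_nt_n(r_n+\Pi_ne_n'). \tag{2.12}$$

If $\theta_n>0$, then $\Pi_ns_n=s_n$. At large indices with $\theta_n=0$, (2.10) bounds $\gamma_nt_n$ away from zero. In both situations,

$$\langle r_n,D_n\rangle=\frac{\langle s_n,D_n\rangle}{\gamma_nt_n}+o(t_n)+O(\Delta_n).$$

From $h_n(x_{n+1})=0$ and $0\le\langle\tilde x_n,s_n\rangle\le\Delta_n/2$, we get

$$\langle r_n,s_n\rangle=\tfrac12\beta_n\|V(x)\|^2t_n+o(t_n)+O(\Delta_n).$$

The function $\Phi(y,v)=\|v\|^2-\langle v,y\rangle^2/\|y\|^2$ is smooth near $(x-p,V(x))$. At $(\tilde x_n,V(x_n))$ its value is $\|r_n\|^2$ and its gradient is $(-2\kappa_nr_n,2r_n)$. Taylor's formula therefore gives

$$\|r_{n+1}\|^2-\|r_n\|^2=\frac{2\langle s_n,D_n\rangle}{\gamma_nt_n}-\kappa\beta_n\|V(x)\|^2t_n+o(t_n)+O(\Delta_n). \tag{2.13}$$

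Recall that $\sum\Delta_n<\infty$, $\sum t_n=\infty$ and $\beta_n\ge1-a$. If $\kappa>0$, summing (2.13) gives $\|r_n\|^2\to-\infty$. If $\kappa<0$, we are in Case 3, and (2.11) gives $\|r_n\|^2\to\infty$. Both are impossible.

If $\kappa=0$, then $r_n\to V(x)$. Since $s_n-\Pi_ns_n=O(\Delta_n)$, (2.12) gives

$$\langle V(x),s_n\rangle\ge\tfrac12\gamma_nt_n\|V(x)\|^2-O(\Delta_n)$$

for large $n$. Summation contradicts the boundedness of $\{x_n\}$. Hence $\rho=d$. □

The next theorem needs no smoothness. Its last step uses the principle, due to Suzuki [11], that incommensurable times determine $F$.

**Theorem 2.8.** *Let $\{T(t)\}$ be a nonexpansive semigroup with $F\ne\emptyset$, let $t_n\ge0$, and let $0<\inf\alpha_n\le\sup\alpha_n<1$. Suppose that there are indices $p_k<q_k$ with $p_k\to\infty$, $t_{p_k}>0$, and*

$$\max_{p_k\le n<q_k}t_n\to0,\qquad \frac{1}{\log(1/t_{p_k})}\sum_{p_k\le n<q_k}t_n\to\infty .$$

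*If the set of finite cluster points of $\{t_{q_k}\}$ is not contained in $\tau\mathbb Z$ for any $\tau>0$, then $x_n\to P_Fx_0$.*

*Proof.* Suppose that $\rho<d$ and fix $\lambda>\mu$. Put $G_n=-\ell_n(b_\lambda)$ and $L_n=\ell_n(z)\ge0$, and let $M>0$ bound both sequences. Write $p=p_k$ and $q=q_k$. By (2.2), (2.5) and Lemma 2.4(a), there is $c>0$ such that, for large $k$ and $p\le n<q$,

$$G_{n+1}\le\theta_nG_n-ct_n,\qquad L_{n+1}\ge\theta_nL_n+ct_n^2 .$$

If $G_q>0$, backward induction shows that $G_n>0$ and $\theta_n>0$ throughout this range. Then $L_{p+1}\ge ct_p^2$ and, for $p<n<q$,

$$\frac{L_{n+1}}{L_n}\ge\theta_n\ge\frac{G_{n+1}}{G_n}\Bigl(1+\frac{ct_n}{M}\Bigr).$$

Multiplying these inequalities gives

$$G_q\le\frac{M^2}{ct_p^2}\prod_{p<n<q}\Bigl(1+\frac{ct_n}{M}\Bigr)^{-1},$$

and the right side tends to zero as $k\to\infty$. Lemma 2.4(b) now gives $x_{q_k}\to b_\mu$.

Since $v_n\to0$, we have $T(s)b_\mu=b_\mu$ for each finite cluster point $s$ of $\{t_{q_k}\}$. The set $\{s\in\mathbb R:T(|s|)b_\mu=b_\mu\}$ is a closed subgroup of $\mathbb R$, so by hypothesis it equals $\mathbb R$. Thus $b_\mu\in F$, contrary to $\|b_\mu\|<d$. □

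For instance, the theorem applies if $t_n=(n+1)^{-2/3}$, except that $t_{2^k}$ alternates between $1$ and $\sqrt2$. Here the conclusion cannot be deduced from $\sum\|s_n\|^2<\infty$ and $\sum\|v_n\|^2<\infty$ alone. To see this, take $T(t)=\operatorname{diag}(e^{2\pi it},e^{\sqrt2\pi it})$ on $\mathbb C^2$. A sequence that crosses the quarter circle between $(1,0)$ and $(0,1)$ at constant speed in each dyadic block, in alternating directions, satisfies both estimates. Yet it stays at distance $1$ from $F$.

We finish with two examples that mark the limits of Theorem 2.5.

**Example 2.9.** *Let $0\le\alpha_n\le a<1$, and let $\{\sigma_n\}_{n\ge1}$ be positive, nonincreasing and square summable. There are a nonexpansive semigroup on $\mathbb R^2$ with $F\neq\emptyset$, a point $x_0$, and times $t_n\asymp\sigma_n$ for which $\inf_n\operatorname{dist}(x_n,F)>0$.*

*Proof.* Rescale so that $\sigma_1=1-\beta_0/2$, and put $c=\sqrt{(1-a)/6}$. First consider

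$$T(t)(r,y)=\bigl(r+t,\ \operatorname{sgn}(y)(|y|-ct)_+\bigr),\qquad x_0=(0,1).$$

Choose $t_0$ with $r_1:=\beta_0t_0/2\ge4/c+2$. Then $x_1=(r_1,\sigma_1)$. For $n\ge1$ define $x_n=(r_n,\eta_n)$ by

$$\eta_n=(-1)^{n+1}\sigma_n,\qquad r_{n+1}=r_n+(1-\eta_n)(\eta_{n+1}-\eta_n)/r_n .$$

Then $s_n\perp x_n-x_0$, so $\|x_n-x_0\|$ increases and $r_n^2\ge r_1^2-4$. By induction, $r_n\ge4/c$ and $|r_{n+1}-r_n|\le\frac c2|\eta_{n+1}-\eta_n|$.

Put $d_n=(1,(-1)^nc)$ and $t_n=2\langle d_n,s_n\rangle/(\beta_n\|d_n\|^2)$. Then $c\sigma_n/2\le t_n\le\sigma_n/c$. Hence $v_n=t_nd_n$, and $x_{n+1}$ lies on the boundaries of both $C_n$ and $Q_n$. The slopes of the vectors $x_n-x_0$ lie in $[-c/2,0]$, and step $n$ changes the slope with sign $(-1)^n$. So $x_{n+1}-x_0$ is a nonnegative combination of $x_n-x_0$ and $d_n$. This shows that $x_{n+1}=P_{C_n\cap Q_n}x_0$.

By orthogonality and $\sum\|s_n\|^2<\infty$, the sequence is bounded. Put $r_0=0$, choose $L>1+\sup_n(r_n+t_n)$, and stop the horizontal motion in the region $r\ge L$. The resulting semigroup is the gradient flow of $(L-r)_++c|y|$. It has the same iterates, and $F=[L,\infty)\times\{0\}$. □

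Taking $\sigma_n=1/(\sqrt n\log(n+1))$ gives $\sum t_n^q=\infty$ for every $q<2$. Thus finite $\lambda$ occurs in Theorem 2.5(iii), the exponent of $t_n$ in Proposition 2.6 cannot be lowered, and Theorem 2.7 does not extend to all semigroups.

The last example moves mass through infinitely many orthogonal directions, as Hundal [12] did for alternating projections. Here the transfer is made by commuting rotations.

**Example 2.10.** *There are a nonexpansive semigroup of affine isometries of $\ell^2$ with a unique common fixed point, a point $x_0$, and positive times $t_n\to0$ such that (1.1) with $\alpha_n\equiv0$ does not converge strongly.*

*Proof.* Regard complex $\ell^2$ as a real Hilbert space, with unit vectors $e_j$ and coordinates $u[j]$, $j\ge0$. Put $x_0=0$ and $z[j]=10^{-j}$. Let $\tau_0=1$ and $\tau_{j+1}=\tau_j/N_j$, where the large even integers $N_j$ are chosen below. Define

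$$(T(t)u-z)[j]=e^{2\pi it/\tau_j}(u-z)[j].$$

Then $F=\{z\}$, and $t_0=1/2$ gives $x_1=e_0$. This point belongs to

$$\Omega=\{u:\langle u,z-u\rangle=0,\ \|u\|\ge1\}.$$

On $\Omega$ we have $\|u-z\|^2\le\|z\|^2-1=1/99$.

*Step 1: half-turns.* For $j\ge1$, let $W_j(y)$ be the projection of $i(y-z)[j]e_j$ onto $y^\perp$. Given $u\in\Omega$, put $R=\|u\|$ and $\zeta_l=z[l]/R$, and solve the linear equation

$$Y'=iX[j]e_j,\quad Y(0)=u,\qquad\text{where } m=\langle Y,z\rangle/R^2,\quad X=Y-mz .$$

We have $(\|Y\|^2-R^2m^2)'=2\langle Y',X\rangle=0$ and $Y[0]=u[0]\ne0$. So $m>0$, and $y=Y/m$ stays in $\Omega$, has norm $R$, and solves $y'=W_j(y)$.

Writing $X[j]=p+iq$, we get $p'=-(1-\zeta_j^2)q$ and $q'=p$. After time $\pi(1-\zeta_j^2)^{-1/2}$, the changes are therefore

$$X[j]\mapsto-X[j],\qquad X[l]\mapsto X[l]+\frac{2\zeta_l\zeta_j\,p(0)}{1-\zeta_j^2}\quad(l\ne j),\qquad m\mapsto m-\frac{2z[j]\,p(0)}{R^2-z[j]^2}. \tag{2.14}$$

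Call the resulting mapping $S_j:\Omega\to\Omega$ a *half-turn*. By (2.14), there is an absolute constant $K$ such that $S_j$ is $K$-Lipschitz and $\|S_ju-u\|\le K|(u-z)[j]|$.

By linearity, we may compose half-turns without renormalizing $Y$. Suppose that only the indices $k$ and $k+1$ are used, where $k\ge1$. Then only these two coordinates of $Y$ change. The corresponding part of any point of $\Omega$ has norm less than $1/4$. So $R^2(m-1)=\langle Y-u,z\rangle$ gives $m-1\le0.26\cdot10^{-k}(m+1)$. Hence, at all times,

$$m\le1+10^{-k}. \tag{2.15}$$

*Step 2: transfer to the next coordinate.* Put

$$\eta_l=\frac{\operatorname{Re}X[l]}{\sqrt{1-\zeta_l^2}}\quad(l=k,k+1),\qquad \varepsilon=\arcsin\frac{\zeta_k\zeta_{k+1}}{\sqrt{(1-\zeta_k^2)(1-\zeta_{k+1}^2)}} .$$

Choose unit vectors $f_k,f_{k+1}\in\mathbb R^2$ with inner product $-\sin\varepsilon$, and define $\omega\in\mathbb R^2$ by $\langle\omega,f_l\rangle=\eta_l$. By (2.14), the half-turn with index $l$ reflects $\omega$ in $f_l^\perp$. The product of the two reflections turns the line $\mathbb R\omega$ by $2\varepsilon$. After at most $1+\pi/(2\varepsilon)$ such products,

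$$|\eta_{k+1}|\ge\|\omega\|\cos\varepsilon\ge|\operatorname{Re}(u-z)[k]|\cos\varepsilon.$$

Since $\sqrt{1-\zeta_{k+1}^2}\cos\varepsilon\ge1-10^{-k}$, (2.15) shows that the point $u'$ reached satisfies

$$|\operatorname{Re}(u'-z)[k+1]|\ge(1-2\cdot10^{-k})\,|\operatorname{Re}(u-z)[k]|. \tag{2.16}$$

As $\sin\varepsilon\ge z[k]z[k+1]/\|z\|^2$, the number of half-turns is bounded in terms of $k$ alone.

*Step 3: approximation by CQ steps.* Let $\delta>0$. We claim that, if $N_{j-1}$ and $N_j$ exceed a bound depending only on $\delta$, then finitely many steps with time $\tau_{j+1}$ carry any iterate $u\in\Omega$ to a point of $\Omega$ within $K\delta$ of $S_ju$.

If $|(u-z)[j]|\le\delta$, no step is needed. Otherwise, the equations for $p,q$ and (2.15) show that $|(y-z)[j]|\ge\delta/2$ along the half-turn. Put $\varphi=2\pi/N_j$ and $\epsilon=1/N_{j-1}+1/N_j$. The mapping $T(\tau_{j+1})$ fixes the coordinates above $j$ and rotates those below $j$ by at most $\varphi/N_{j-1}$. So, for $x_n\in\Omega$,

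$$v_n=\varphi\bigl(i(x_n-z)[j]e_j+O(\epsilon)\bigr).$$

Suppose that $|(x_n-z)[j]|\ge\delta/4$ and that $\epsilon$ is small. Since $|x_n[j]|<1/4$, we have $|\langle v_n,x_n\rangle|\le\frac12\|v_n\|\|x_n\|$. Let $v_n^\perp$ be the projection of $v_n$ onto $x_n^\perp$, and put $\gamma=\|v_n\|^2/(2\|v_n^\perp\|^2)\in[\frac12,\frac23]$. The point $x_n+\gamma v_n^\perp$ lies on both boundary hyperplanes and equals $\theta x_n+\gamma v_n$ with $\theta>0$. It is therefore $x_{n+1}$, and

$$x_{n+1}=x_n+\gamma\varphi\bigl(W_j(x_n)+O(\epsilon)\bigr).$$

Also $\ell_{n+1}(z)=\theta\ell_n(z)+\gamma h_n(z)=0$, so $x_{n+1}\in\Omega$.

This is a perturbed Euler scheme for $W_j$, which is bounded and Lipschitz on $\Omega$ uniformly in $j$. A half-turn lasts less than $4$. By the discrete Gronwall inequality, the iterates follow it with error $O(\epsilon)$. For small $\epsilon$, this also maintains $|(x_n-z)[j]|\ge\delta/4$ by induction. The claim follows.

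*Step 4: conclusion.* By Steps 1–3, if $N_{k-1},N_k,N_{k+1}$ exceed a bound depending only on $k$, then finitely many steps with times $\tau_{k+1}$ and $\tau_{k+2}$ achieve (2.16) up to an additive error $10^{-k-1}$, from any iterate in $\Omega$. Each $N_j$ is subject to at most three such requirements, so all of them can be fixed in advance.

Run these stages for $k=1,2,\dots$, starting from $x_1$, where $|(x_1-z)[1]|=1/10$. At the start of stage $k$ the iterate satisfies

$$|(x_n-z)[k]|\ge\tfrac1{10}\bigl(1-\tfrac29\bigr)-\tfrac1{90}=\tfrac1{15}.$$

Hence infinitely many steps are performed, $t_n\to0$, and $\{x_n\}$ is not relatively compact. □

By Theorem 2.5, the times in this example are summable and the iterates converge weakly. We do not know whether the condition that $\alpha_n(1-\alpha_n)t_n>0$ infinitely often can be omitted from Theorem 2.5(iii) for general semigroups.

## References

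[1] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, pp. 372–379, 2003.

[2] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[3] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, pp. 248–264, 2001.

[4] T. Suzuki, "On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 131, pp. 2133–2136, 2003.

[5] H. He and R. Chen, "Strong convergence theorems of the CQ method for nonexpansive semigroups," *Fixed Point Theory and Applications*, vol. 2007, Article ID 59735, 2007.

[6] S. Saejung, "Strong convergence theorems for nonexpansive semigroups without Bochner integrals," *Fixed Point Theory and Applications*, vol. 2008, Article ID 745010, 2008.

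[7] Y. Kōmura, "Differentiability of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 21, pp. 375–402, 1969.

[8] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[9] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[10] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[11] T. Suzuki, "The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$," *Proceedings of the American Mathematical Society*, vol. 134, pp. 673–681, 2006.

[12] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.
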